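# An Exchange Approach to the Robustness of Singular Basis Functions in Least-Squares Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ha and Bauer (2019) show that if the operator mapping cash flows to capital is compact, its leading left singular functions are minimax regressors for least-squares Monte Carlo. This paper proves their theorem by an exchange argument. We replace the members of a competing basis by singular functions one at a time, and a rotation in a plane shows that the worst-case error never increases. The argument uses only that each singular function maximizes a quadratic form subject to orthogonality to its predecessors. It therefore needs less than the classical Eckart-Young-Mirsky proof, although the two are of similar length once the singular value decomposition is granted. It also applies, with an additive error, to approximate maximizers for any bounded operator. We include a short derivation, by classical means, of the robust basis for one payment date and nondegenerate Gaussian states.

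*Keywords:* least-squares Monte Carlo, basis functions, singular value decomposition, exchange argument.

## 1 Introduction

A company's capital at a future date is a conditional expected value of its later cash flows. The Least-Squares Monte Carlo (LSM) method estimates it by regressing simulated cash flows on a few *basis functions* of the state variables. Since the same regressors serve many portfolios, Ha and Bauer (2019) call a basis *robust* if it minimizes the largest approximation error over all cash flows of unit norm. Their main result (Prop. 4.1 in their paper) is that the leading left singular functions of a compact valuation operator are robust.

Their proof is the classical one, and its textbook version is the simplest earlier proof that we know. It starts from the singular value decomposition (SVD). For $M$ regressors, it bounds the error of the singular functions from above by the singular value $\omega_{M+1}$, using the tail of the expansion. It then bounds the error of any competitor from below by the same number, using a dimension count and the first $M+1$ terms.

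We compare the two bases directly. After putting the competitor in triangular form, we trade its $k$-th member for the $k$-th singular function. One inequality shows that the trade does no harm. It rests on the fact that rotating a pair of vectors preserves the sum of the values of a quadratic form on them.

The simplification lies in what the comparison does without. It involves no series, no eigenvalue equation, no right singular functions, and no knowledge of the optimal error. Compactness serves only to ensure that certain maxima are attained. We do not claim a saving in lines for a reader who takes the SVD as given, since both proofs then fill about two paragraphs. The weaker requirements do have a concrete benefit: the same inequality covers inexactly computed singular functions, which need not satisfy the orthogonality relations behind the classical bounds.

### Related Literature and Organization of the Paper

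The optimality of the truncated SVD goes back to Schmidt (1907), Weyl (1912), Eckart and Young (1936), and Mirsky (1960). For the operator norm, it is a form of the Courant-Fischer principle and a basic fact on Kolmogorov widths (Pinkus, 1985). Recent expositions, which work from a basis of singular vectors or eigenvectors, include Bandeira et al. (2026) and Garcia et al. (2026). The dual formula (2) below is standard; see Floater et al. (2021), who also characterize the optimal subspaces for matrices.

Closest to our argument is the inductive proof in Blum et al. (2020, Chap. 3) that successive maximization yields the best-fitting subspace for a *sum* of squared distances. From it we take the idea of adapting the competitor's basis to the maximizers. Replacing one vector at a time is the device of the Steinitz exchange lemma, and the rotation identity is Apollonius' theorem on conjugate diameters. Constructing singular vectors by successive maximization is classical as well; see Agron (2026) for an account based on rotating frames. Our contribution is the combination of these devices for the *worst-case* criterion, which we have not seen elsewhere.

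For Gaussian states, Ha and Bauer compute the kernels of two integral operators and appeal to Khare and Zhou (2009). We use canonical variables (Hotelling, 1936) and the generating function proof of Mehler's identity (Nualart, 2006, Sec. 1.1). This route is known (Janson, 1997; see also Han et al., 2026), and we claim no novelty for it.

Section 2 sets out the framework, Section 3 states and discusses the results, and Section 4 concludes. All proofs are in the Appendix, where the first two make up the entire proof of the main theorem.

## 2 The LSM Approximation

### 2.1 Valuation Framework

We adopt the setting of Ha and Bauer (2019). Let $Y$ be an $\mathbb{R}^d$-valued Markov state process, $\tau$ the risk horizon, and $T>\tau$ the last payment date. Expectations refer to the measure $\tilde{\mathbb{P}}$ under which $Y$ has its physical dynamics up to $\tau$ and its risk-neutral dynamics afterwards. A cash flow *model* is a vector $\mathbf{x}=(x_\tau,\dots,x_T)$ of discounted payoff functions. The *valuation operator* assigns to it the capital at time $\tau$:

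$$
L:\mathcal{H}=\bigoplus_{j=\tau}^T L^2(\tilde{\mathbb{P}}_{Y_j})\to\mathcal{G}=L^2(\tilde{\mathbb{P}}_{Y_\tau}),\qquad L\mathbf{x}(Y_\tau)=\sum_{j=\tau}^T\mathbb{E}[x_j(Y_j)\mid Y_\tau]. \tag{1}
$$

Each summand is a contraction, so $L$ is bounded. Except in Corollary 3.1 and Section 3.3, $L$ may be any bounded operator between real Hilbert spaces. Throughout, $M\le\dim\mathcal{G}$ is a positive integer.

### 2.2 Worst-Case Error

For a family $B=(e_1,\dots,e_M)$ in $\mathcal{G}$, let $\Pi_B$ be the orthogonal projection onto its span. Sampling error aside, regression on $B$ replaces $L\mathbf{x}$ by $\Pi_BL\mathbf{x}$. The squared worst-case error is:

$$R(B)=\|L-\Pi_BL\|^2=\sup_{\|\mathbf{x}\|=1}\|L\mathbf{x}-\Pi_BL\mathbf{x}\|^2.$$

**Definition 2.1.** *An orthonormal family of $M$ functions is* robust *if it minimizes $R$ among all families of $M$ functions in $\mathcal{G}$.*

Write $q(g)=\|L^*g\|^2$. An operator and its adjoint have the same norm, so:

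$$
R(B)=\|L^*(I-\Pi_B)\|^2=\sup\{q(g):\|g\|=1,\ g\perp B\}, \tag{2}
$$

where an empty supremum is zero. Thus, the error of a basis is the largest value of $q$ among the directions that it misses.

## 3 Choice of Basis Functions

### 3.1 Robust Basis Functions by Exchange

Equation (2) suggests building a basis by always adding the worst direction that is still missed.

**Definition 3.1.** *An orthonormal family $\varphi_1,\dots,\varphi_M$ in $\mathcal{G}$ is* greedy *if for each $k\le M$:*

$$
q(f)\le q(\varphi_k)\quad\text{for all unit vectors } f\perp\varphi_1,\dots,\varphi_{k-1}. \tag{3}
$$

**Proposition 3.1.** *If $L$ is bounded, every greedy family is robust.*

The intuition is visible for $M=1$. Suppose $\varphi_1$ misses the direction $g$. Rotate the pair $(g,\varphi_1)$ in its plane until the competitor misses the first vector. The sum of the two values of $q$ stays constant. The value at the second vector cannot have risen, because it started at the maximum, so the value at the first cannot have fallen. Hence the competitor misses a direction at least as bad as $g$. The general proof performs this step $M$ times.

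### 3.2 Robust Basis Functions for a Compact Operator

Ha and Bauer state their theorem in terms of an SVD:

$$
L\mathbf{x}=\sum_k\omega_k\langle\mathbf{x},s_k\rangle\varphi_k,\qquad \omega_1\ge\omega_2\ge\dots>0, \tag{4}
$$

with orthonormal families $\{s_k\}$ and $\{\varphi_k\}$. If the sum is finite, we set $\omega_k=0$ and $s_k=0$ for all later indices, and we continue $\{\varphi_k\}$ orthonormally in any way as far as the dimension permits. The left singular functions $\varphi_k$ are greedy by Bessel's inequality, so Proposition 3.1 gives the main theorem.

**Proposition 3.2** (Ha and Bauer, 2019, Prop. 4.1). *Let $L$ be compact with SVD (4). For each $M$, the family $\varphi_1,\dots,\varphi_M$ is robust, and the regression coefficients of a model $\mathbf{x}$ are $\alpha_k=\omega_k\langle\mathbf{x},s_k\rangle$. The minimal value of $R$ is $\omega_{M+1}^2$, and $\|L-F\|\ge\omega_{M+1}$ for every bounded operator $F$ of rank at most $M$.*

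The expansion (4) enters only because the statement names the functions through it. The following standard lemma is not needed for Proposition 3.2. Together with Proposition 3.1, it produces a robust basis of singular functions from compactness alone, without the spectral theorem.

**Lemma 3.1.** *Let $L$ be compact.*

1. *A greedy family of length $M$ exists.*
2. *Every greedy family satisfies $LL^*\varphi_k=q(\varphi_k)\varphi_k$ for $k\le M$.*

The compactness assumption calls for some care. Write $L\mathbf{x}=x_\tau+K(x_{\tau+1},\dots,x_T)$, where $K$ values the payments after the horizon. The first term is the identity on $\mathcal{G}$, so the operator (1), read literally, is not compact when $\mathcal{G}$ is infinite-dimensional. It is enough to impose the assumption on $K$:

**Corollary 3.1.** *If $K$ is compact, its first $M$ left singular functions are robust for both $K$ and $L$.*

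### 3.3 Robust Basis Functions for Gaussian States

Consider a single payment at time $T$, so that $Kx(Y_\tau)=\mathbb{E}[x(Y_T)\mid Y_\tau]$. Assume that $(Y_\tau,Y_T)$ is Gaussian with a positive definite joint covariance matrix. Denote the means by $\mu_\tau,\mu_T$, the covariance matrices by $\Sigma_\tau,\Sigma_T$, and the cross-covariance by $\Gamma$. Take a matrix SVD:

$$\Sigma_\tau^{-1/2}\,\Gamma\,\Sigma_T^{-1/2}=PDQ',\qquad D=\operatorname{diag}(\rho_1,\dots,\rho_d),\quad\rho_1\ge\dots\ge\rho_d\ge0,$$

and define the canonical variables:

$$U=P'\Sigma_\tau^{-1/2}(Y_\tau-\mu_\tau),\qquad V=Q'\Sigma_T^{-1/2}(Y_T-\mu_T).$$

Both are standard normal vectors, and $\operatorname{Cov}(U,V)=D$.

For $m\in\mathbb{N}_0^d$, let $H_m(u)=\prod_ih_{m_i}(u_i)$, where $h_j$ is the normalized Hermite polynomial of degree $j$. We use two textbook facts (Janson, 1997, Chap. 3). The $H_m$ form an orthonormal basis of $L^2$ of the standard normal law on $\mathbb{R}^d$, and in that space:

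$$
\varepsilon_t(u):=e^{t'u-t't/2}=\sum_m\frac{t^m}{\sqrt{m!}}H_m(u),\qquad t\in\mathbb{R}^d. \tag{5}
$$

Here $t^m=\prod_it_i^{m_i}$, $m!=\prod_im_i!$, and $0^0=1$.

**Proposition 3.3** (Ha and Bauer, 2019, Prop. 4.3 and Cor. 4.1). *In this setting, $K$ is compact and $Kx=\sum_m\omega_m\langle x,s_m\rangle\varphi_m$, where:*

$$\omega_m=\rho^m,\qquad s_m(Y_T)=H_m(V),\qquad\varphi_m(Y_\tau)=H_m(U).$$

*The functions $\varphi_m$ belonging to the $M$ largest values $\omega_m$ are robust, with ties broken arbitrarily.*

The eigenvalues $\lambda_i$ of Ha and Bauer are the $\rho_i^2$. Their assumption that $\Gamma$ is invertible is not needed.

### 3.4 Approximately Robust Basis Functions

Outside of special models, the maxima in (3) must be found numerically, and without compactness they may not be attained. The exchange argument shows that the shortfalls at most add up.

**Proposition 3.4.** *Let $L$ be bounded and $\delta_1,\dots,\delta_M\ge0$. Let $\varphi_1,\dots,\varphi_M$ be orthonormal, with $q(f)\le q(\varphi_k)+\delta_k$ for each $k$ and all unit vectors $f\perp\varphi_1,\dots,\varphi_{k-1}$. Then:*

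$$R(\varphi_1,\dots,\varphi_M)\le\inf_{e_1,\dots,e_M}R(e_1,\dots,e_M)+\sum_{k=1}^M\delta_k.$$

For positive $\delta_k$, such families exist by the definition of a supremum. Related bounds for matrices, obtained by other arguments, appear in Gu (2015, Thm. 3.4) and Allen-Zhu and Li (2016).

## 4 Conclusion

The robustness of the leading singular functions of a compact valuation operator follows from their maximizing property alone. Gaussian elimination reduces the comparison with any other basis to $M$ exchanges, and a plane rotation settles each of them. These results concern the functional approximation in the LSM method. The sampling error of the regression is a separate matter, for which we refer to Ha and Bauer (2019, Sec. 3).

## Appendix

### A Proofs

**Proof of Proposition 3.1.** Let $e_1,\dots,e_M$ be any family. Gaussian elimination on the rows of the matrix $(\langle e_i,\varphi_j\rangle)$ preserves the span of the $e_i$, so we may assume $e_i\perp\varphi_j$ for $j<i$. Put:

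$$B_k=(\varphi_1,\dots,\varphi_k,e_{k+1},\dots,e_M),\qquad 0\le k\le M.$$

It suffices to show $R(B_k)\le R(B_{k-1})$ for $1\le k\le M$.

Let $g\perp B_k$ be a unit vector. Then $g,\varphi_k$ are orthonormal, and both are orthogonal to every member of $B_{k-1}$ except possibly $e_k$. Choose $a,b$ with $a^2+b^2=1$ such that $f=ag+b\varphi_k$ is orthogonal to $e_k$, and let $\tilde f=bg-a\varphi_k$. These are unit vectors with $f\perp B_{k-1}$ and $\tilde f\perp\varphi_1,\dots,\varphi_{k-1}$. The cross terms in $q(f)+q(\tilde f)$ cancel, so (2) and (3) give:

$$
q(g)+q(\varphi_k)=q(f)+q(\tilde f)\le R(B_{k-1})+q(\varphi_k). \tag{6}
$$

Cancel $q(\varphi_k)$ and take the supremum over $g$. □

**Proof of Proposition 3.2.** By (4), $L^*f=\sum_j\omega_j\langle f,\varphi_j\rangle s_j$. For a unit vector $f\perp\varphi_1,\dots,\varphi_{k-1}$, therefore:

$$q(f)=\sum_{j\ge k}\omega_j^2\langle f,\varphi_j\rangle^2\le\omega_k^2=q(\varphi_k).$$

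So the $\varphi_k$ are greedy, and they are robust by Proposition 3.1. The coefficients are $\alpha_k=\langle L\mathbf{x},\varphi_k\rangle=\omega_k\langle\mathbf{x},s_k\rangle$.

For the last sentence of the proposition, (2) and (3) give $R(\varphi_1,\dots,\varphi_M)=q(\varphi_{M+1})=\omega_{M+1}^2$ if $M<\dim\mathcal{G}$. If $M=\dim\mathcal{G}$, both the error and $\omega_{M+1}$ vanish. Finally, if $B$ consists of $M$ functions spanning the range of $F$, then $\|L\mathbf{x}-F\mathbf{x}\|\ge\|L\mathbf{x}-\Pi_BL\mathbf{x}\|$ for all $\mathbf{x}$. Hence $\|L-F\|^2\ge R(B)\ge\omega_{M+1}^2$. □

**Proof of Lemma 3.1.**

1. Given $\varphi_1,\dots,\varphi_{k-1}$, let $c$ be the supremum of $q$ over the unit vectors orthogonal to them. If $c=0$, any of these vectors serves as $\varphi_k$. Otherwise, take a maximizing sequence $f_n$ and pass to a subsequence with weak limit $f$. Then $\|f\|\le1$ and $f\perp\varphi_1,\dots,\varphi_{k-1}$. As $LL^*$ is compact, $LL^*f_n\to LL^*f$ in norm, so $q(f)=\lim\langle LL^*f_n,f_n\rangle=c$. Since $q(f)\le c\|f\|^2$, we have $\|f\|=1$, and we set $\varphi_k=f$.

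2. For $g\perp\varphi_1,\dots,\varphi_k$ and all real $t$, (3) gives $q(\varphi_k+tg)\le q(\varphi_k)(1+t^2\|g\|^2)$. The term linear in $t$ must vanish, so $\langle LL^*\varphi_k,g\rangle=0$. The same conclusion for an index $j<k$ and $g=\varphi_k$ gives $\langle LL^*\varphi_k,\varphi_j\rangle=0$ by symmetry. Thus $LL^*\varphi_k$ is a multiple of $\varphi_k$, and the factor is $\langle LL^*\varphi_k,\varphi_k\rangle=q(\varphi_k)$. □

**Proof of Corollary 3.1.** We have $L^*f=(f,K^*f)$, so $\|L^*f\|^2=1+\|K^*f\|^2$ for unit vectors $f$. Hence $K$ and $L$ have the same greedy families. The first $M$ left singular functions of $K$ are greedy by the proof of Proposition 3.2, and Proposition 3.1 applies to both operators. □

**Proof of Proposition 3.3.** The Gaussian vector $U-DV$ is uncorrelated with $V$, hence independent of it, and has covariance $I-D^2$. Therefore:

$$\mathbb{E}[\varepsilon_t(U)\mid V]=\exp\left(t'DV+\tfrac12t'(I-D^2)t-\tfrac12t't\right)=\varepsilon_{Dt}(V).$$

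Multiply by $H_n(V)$, take expectations, and apply (5) on both sides:

$$\sum_m\frac{t^m}{\sqrt{m!}}\,\mathbb{E}[H_m(U)H_n(V)]=\frac{\rho^nt^n}{\sqrt{n!}},\qquad t\in\mathbb{R}^d.$$

The expectations are at most one in absolute value, so the power series converges absolutely and we may compare coefficients. Thus $\langle Ks_n,\varphi_m\rangle=\mathbb{E}[H_m(U)H_n(V)]$ equals $\rho^n$ for $m=n$ and zero otherwise.

Since $U$ and $V$ are invertible affine images of $Y_\tau$ and $Y_T$, the families $\{\varphi_m\}$ and $\{s_m\}$ are orthonormal bases, and the expansion of $K$ follows. Positive definiteness gives $0<\operatorname{Var}(U_1-V_1)=2(1-\rho_1)$, so $\rho_1<1$. Hence only finitely many $\omega_m$ exceed any positive level, and $K$ is compact. Arranging the nonzero $\omega_m$ in nonincreasing order yields an SVD of the form (4), to which Proposition 3.2 applies. □

**Proof of Proposition 3.4.** Follow the proof of Proposition 3.1. Now $q(\tilde f)\le q(\varphi_k)+\delta_k$, so (6) yields $R(B_k)\le R(B_{k-1})+\delta_k$. Sum over $k$ and take the infimum over $e_1,\dots,e_M$. □
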